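# A Short Proof of the Estimation Error Bounds for Adaptive Active-Passive Multiagent Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— Arabi, Panagou, and Yucelen gave explicit ultimate bounds for the estimation error dynamics of an adaptive active-passive network with corrupted measurements. This paper derives their bounds, with the same constants, from one scalar linear differential inequality. The hypotheses are those on which the original proof relies: the uncertainty has a bounded derivative and stays in the inner projection set, its estimate starts in the projection set, and the projection bound is Euclidean. The proof uses no ultimate boundedness theorem, no level sets, and no generalized inverse of the Laplacian. It also yields an exponential transient estimate, an explicit time after which the bounds hold, and smaller constants.

## I. Introduction

In many sensor networks, only some nodes observe the quantity that all nodes must estimate. For example, a moving target is visible to nearby robots, while the whole team needs its position. Active-passive multiagent systems [1, 2] model this situation: active agents receive inputs, passive agents do not, and all agents seek the average of the inputs. Biased measurements can spoil this agreement. Adaptive compensation of sensor uncertainties in networks was studied in [3], and Arabi, Panagou, and Yucelen [4] developed it for active-passive systems. Their main result [4, Theorem 2] gives ultimate bounds on three estimation errors.

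The proof in [4], which is the only one we know, has several stages. It derives the error dynamics through auxiliary states that involve the generalized inverse of the Laplacian. It then solves a quadratic inequality to find a compact set outside which a Lyapunov function decreases, appeals to Lyapunov boundedness theory, and encloses the compact set in a level set.

This paper shortens both the derivation and the analysis. Once the controller is written in terms of the corrected measurement, the error dynamics follow by subtraction. A quadratic function then satisfies $\dot V+\rho V\le\text{constant}$ at all times, and integration gives the theorem. We prove it for the error dynamics stated in [4], under the projection conditions that the proof there uses implicitly (Assumption 2). Remark 1 records three discrepancies between those dynamics and the agent-level formulas printed in [4].

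The tools are classical. The function $V$ is that of [4] with one weight corrected. Using projection to replace the parameter part of $V$ by a constant is an idea found in Cao and Hovakimyan [5, Lemma 7], within a level set argument for zero initial error. Linear differential inequalities are standard in robust adaptive control [6], and [7] gives transient bounds under projection. Our contribution is to show that these tools recover the constants of [4] in a few lines, and improve them.

## II. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathrm I_N$ for the identity matrix, and $\mathbf 1_N$ for the vector of ones. The network is a connected, undirected graph with $N$ nodes and $M$ edges. Its oriented incidence matrix is $\mathcal B\in\mathbb R^{N\times M}$, and its Laplacian is $\mathcal L=\mathcal B\mathcal B^{\mathrm T}$. Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

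For $\nu>0$, consider the nonempty boxes

$$\Omega\triangleq\prod_{i=1}^N[\theta_i^{\min},\theta_i^{\max}],\qquad \Omega_\nu\triangleq\prod_{i=1}^N[\theta_i^{\min}+\nu,\theta_i^{\max}-\nu].$$

The projection operator of [4] can be written as follows.

**Definition 1.** *For $\theta,w\in\mathbb R^N$, the $i$th component of $\mathrm{Proj}(\theta,w)$ is $g_iw_i$, where*

$$g_i\triangleq\begin{cases}\min\{1,(\theta_i^{\max}-\theta_i)/\nu\},& w_i\ge0,\\ \min\{1,(\theta_i-\theta_i^{\min})/\nu\},& w_i<0.\end{cases}$$

This map is locally Lipschitz. We need two familiar properties of projection operators (cf. [8, 9]), which we prove for completeness.

**Lemma 1.** *(i) If $\theta^*\in\Omega_\nu$, then $(\theta-\theta^*)^{\mathrm T}(\mathrm{Proj}(\theta,w)-w)\le0$. (ii) If $\dot\theta=\Gamma\,\mathrm{Proj}(\theta,w(t))$ with $\Gamma>0$ and $\theta(0)\in\Omega$, then $\theta$ remains in $\Omega$.*

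*Proof.* (i) The $i$th summand is $(g_i-1)(\theta_i-\theta_i^*)w_i$, and $g_i\le1$. If $g_i<1$, then either $w_i\ge0$ and $\theta_i>\theta_i^{\max}-\nu\ge\theta_i^*$, or $w_i<0$ and $\theta_i<\theta_i^{\min}+\nu\le\theta_i^*$. In both cases the summand is nonpositive.

(ii) We have $g_iw_i\le0$ whenever $\theta_i>\theta_i^{\max}$, so $\theta_i$ cannot rise above $\theta_i^{\max}$. The lower endpoint is symmetric. ∎

## III. Overview of Adaptive Active-Passive Multiagent Systems

This section recalls the setting of [4] and derives its error dynamics. The stacked agent states $x\in\mathbb R^N$ and their measurements $\tilde x$ satisfy

$$\dot x=ax+u,\qquad \tilde x=x+\Delta(t),\tag{1}$$

where $a\ne0$ and the uncertainty $\Delta$ is unknown. The exogenous inputs $c(t)$ enter through a smooth matrix $K_2(t)$ of nonnegative sensing weights, and $K_1(t)$ is the diagonal matrix of its row sums. The design parameters are $\alpha,\gamma,\sigma,\Gamma>0$, $k_0\ge a$, a nonzero diagonal matrix $\beta\ge0$, and a scalar $\mu$. As in [4], we set

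$$\mathcal H\triangleq\alpha(\mathcal L+\beta)+(k_0-a)\mathrm I_N,\qquad \alpha_1\triangleq\lambda_{\min}(\mathcal H+\mu\mathrm I_N),$$

and require $\alpha_1>0$. Every $\mu\ge0$ qualifies, because $\|\mathcal B^{\mathrm T}\xi\|^2+\xi^{\mathrm T}\beta\xi=0$ forces $\xi$ to be a constant vector with a zero entry.

Let $\hat x$ and $\hat\Delta$ estimate $x$ and $\Delta$. Define the corrected measurement $y$ and two errors by

$$y\triangleq\tilde x-\hat\Delta,\qquad e_x\triangleq y-\hat x,\qquad \tilde\Delta\triangleq\Delta-\hat\Delta.$$

The corrective signals of [4] amount to feeding $y$ to the nominal controller. With $p(0)=\hat p(0)=0$, the architecture is

$$u=-k_0y-\alpha(\mathcal L+\beta+K_1)y+p+\alpha K_2c,\tag{2}$$

$$\dot{\hat x}=-(\mathcal H+\alpha K_1)\hat x+\hat p+\alpha K_2c+\mu e_x-\dot{\hat\Delta},\tag{3}$$

$$\dot p=-\gamma(\mathcal Ly+\sigma p),\qquad \dot{\hat p}=-\gamma(\mathcal L\hat x+\sigma\hat p),\tag{4}$$

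$$\dot{\hat\Delta}=\Gamma\,\mathrm{Proj}(\hat\Delta,-ae_x).\tag{5}$$

Since $x=y-\tilde\Delta$, equations (1) and (2) give

$$\dot y=-(\mathcal H+\alpha K_1)y+p+\alpha K_2c-a\tilde\Delta+\dot\Delta-\dot{\hat\Delta}.$$

Let $e_z\in\mathbb R^M$ solve (7) below with $e_z(0)=0$. Then $p-\hat p=\mathcal Be_z$, because both sides solve $\dot r=-\gamma(\mathcal Le_x+\sigma r)$ with $r(0)=0$. Subtracting (3) from the equation for $\dot y$, we arrive at

$$\dot e_x=-(\mathcal H+\mu\mathrm I_N+\alpha K_1)e_x+\mathcal Be_z-a\tilde\Delta+\dot\Delta,\tag{6}$$

$$\dot e_z=-\gamma\sigma e_z-\gamma\mathcal B^{\mathrm T}e_x,\tag{7}$$

$$\dot{\tilde\Delta}=\dot\Delta-\Gamma\,\mathrm{Proj}(\hat\Delta,-ae_x).\tag{8}$$

These are exactly the equations [4, (40)–(42)] whose solutions [4, Theorem 2] bounds.

**Remark 1.** *Equations (2)–(4) follow the compact formulas [4, (36)–(39)]. The agent-level formulas printed in [4] differ from these in three places. The last term of (24) there has the opposite sign, (28) has an extra term $\gamma\mathcal L\hat\Delta$, and (27) has $\Gamma ae_x$ in place of $-\dot{\hat\Delta}$. The last two expressions coincide while the projection is inactive.*

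**Assumption 1.** *The uncertainty is locally absolutely continuous, with $\|\Delta(t)\|\le\overline\Delta$ and $\|\dot\Delta(t)\|\le\alpha_2$.*

**Assumption 2.** *We have $\Delta(t)\in\Omega_\nu$ for all $t\ge0$, $\hat\Delta(0)\in\Omega$, and $\|\theta\|\le\hat\Delta_{\max}$ for all $\theta\in\Omega$.*

Assumption 2 spells out how projection is used in [4]. Its first part is needed for the projection inequality in [4, (48)], and the other two supply the estimate $\|\tilde\Delta\|\le\overline\Delta+\hat\Delta_{\max}$ used in [4, (49)]. Section V shows that the bounds can fail if $\Delta$ lies outside $\Omega$, or if $\hat\Delta_{\max}$ is only a componentwise bound.

## IV. Ultimate Bounds from a Linear Differential Inequality

We now prove the main result of [4]. Its constants are

$$\gamma_0\triangleq\tfrac12\min(1,\gamma^{-1}),\qquad\gamma_1\triangleq\tfrac12\max(1,\gamma^{-1}),\qquad\alpha_0\triangleq\min(\alpha_1,\sigma),$$

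$$\eta_2\triangleq\overline\Delta+\hat\Delta_{\max},\qquad \eta_1\triangleq\frac{\alpha_2}{2\alpha_0}+\Big(\frac{\alpha_2^2}{4\alpha_0^2}+\frac{2\alpha_2\eta_2}{\Gamma\alpha_0}\Big)^{1/2}.$$

**Theorem 1** ([4, Theorem 2]). *Let $\alpha_1>0$ and let Assumptions 1 and 2 hold. For arbitrary $e_x(0)$ and $e_z(0)$, the solution of (6)–(8) exists and is bounded on $[0,\infty)$. After a finite time, it satisfies*

$$\max\{\|e_x(t)\|,\|e_z(t)\|\}\le\sqrt{\frac{\gamma_1}{\gamma_0}\eta_1^2+\frac{\Gamma^{-1}}{\gamma_0}\eta_2^2},\tag{9}$$

$$\|\tilde\Delta(t)\|\le\sqrt{\gamma_1\Gamma\eta_1^2+\eta_2^2}.\tag{10}$$

*Proof.* We work on the maximal interval of existence. Lemma 1(ii) gives $\|\tilde\Delta\|\le\eta_2$, which already implies (10). Put

$$V\triangleq\|e_x\|^2+\gamma^{-1}\|e_z\|^2+\Gamma^{-1}\|\tilde\Delta\|^2,$$

$$\rho\triangleq\min(\alpha_1,2\gamma\sigma),\qquad\kappa\triangleq\alpha_2^2/\alpha_1+2\Gamma^{-1}\alpha_2\eta_2.$$

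When $V$ is differentiated along (6)–(8), the terms $\pm e_x^{\mathrm T}\mathcal Be_z$ cancel, leaving

$$\begin{aligned}\tfrac12\dot V={}&-e_x^{\mathrm T}(\mathcal H+\mu\mathrm I_N+\alpha K_1)e_x-\sigma\|e_z\|^2+(e_x+\Gamma^{-1}\tilde\Delta)^{\mathrm T}\dot\Delta\\&+(\hat\Delta-\Delta)^{\mathrm T}\big(\mathrm{Proj}(\hat\Delta,-ae_x)+ae_x\big).\end{aligned}$$

The last term is nonpositive by Lemma 1(i). Since $K_1\ge0$ and $2e_x^{\mathrm T}\dot\Delta\le\alpha_1\|e_x\|^2+\alpha_2^2/\alpha_1$,

$$\dot V\le-\alpha_1\|e_x\|^2-2\sigma\|e_z\|^2+\kappa\le-\rho\,(V-\Gamma^{-1}\eta_2^2)+\kappa.\tag{11}$$

Multiplying by $e^{\rho t}$ and integrating gives

$$V(t)\le e^{-\rho t}V(0)+\kappa/\rho+\Gamma^{-1}\eta_2^2.\tag{12}$$

The solution is therefore bounded, and so it exists for all $t\ge0$.

It remains to compare constants. We have $\rho\ge\alpha_0\min(1,\gamma)=\alpha_0/(2\gamma_1)$. Also, $(h+\sqrt{h^2+q})^2\ge4h^2+q$ for $h,q\ge0$, so

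$$\alpha_0\eta_1^2\ge\alpha_2^2/\alpha_0+2\Gamma^{-1}\alpha_2\eta_2\ge\kappa.$$

Hence $\kappa/\rho\le2\gamma_1\eta_1^2$. As $\eta_2>0$, we eventually have $e^{-\rho t}V(0)\le\Gamma^{-1}\eta_2^2$. From then on,

$$2\gamma_0\big(\|e_x\|^2+\|e_z\|^2\big)\le V\le2\gamma_1\eta_1^2+2\Gamma^{-1}\eta_2^2,$$

which proves (9). ∎

The same calculation quantifies the transient and sharpens the bounds.

**Corollary 1.** *Under the hypotheses of Theorem 1, $\|\tilde\Delta(t)\|\le\eta_2$ for all $t\ge0$, and (9) holds for all*

$$t\ge\rho^{-1}\ln\max\{1,\Gamma V(0)/\eta_2^2\}.$$

*Moreover,*

$$\limsup_{t\to\infty}\big(\|e_x\|^2+\gamma^{-1}\|e_z\|^2\big)\le\frac{\alpha_2^2}{\rho\alpha_1}+\frac{2\alpha_2\eta_2}{\rho\Gamma}+\frac{\eta_2^2}{\Gamma}.\tag{13}$$

*Proof.* The first claim was shown above. The stated time ensures $e^{-\rho t}V(0)\le\Gamma^{-1}\eta_2^2$, and (13) follows from (12). ∎

In particular, both the boundedness and the entry time are uniform over bounded sets of initial errors.

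**Remark 2.** *The function in [4, (46)] has weights $\frac12$, $\frac12\gamma^{-1}$, and $\Gamma^{-1}$. For constant $\Delta$, inactive projection, and $e_z=0$, its derivative is*

$$-e_x^{\mathrm T}(\mathcal H+\mu\mathrm I_N+\alpha K_1)e_x+ae_x^{\mathrm T}\tilde\Delta.$$

*This is positive at $e_x=\varepsilon a\tilde\Delta\ne0$ for small $\varepsilon>0$, contrary to [4, (48)]. Halving the last weight repairs that step. The repaired argument still passes through a compact set, a boundedness theorem, and a level set, all of which (11) replaces.*

## V. Illustrative Numerical Examples

The examples below are computed in closed form. The first compares the constants, and the other two concern Assumption 2.

**Example 1.** The position estimator in [4, Section V] uses $a=k_0=1$, $\alpha=20$, $\beta=0.001\,\mathrm I_N$, $\gamma=22$, $\sigma=0.0045$, $\mu=1.5$, and $\Gamma=5$. Thus $\alpha_1=1.52$, $\alpha_0=0.0045$, and $\rho=0.198$. The square of the right side of (9) is at least

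$$10^6\alpha_2^2+1955\,\alpha_2\eta_2+8.8\,\eta_2^2,$$

whereas (13) gives

$$\limsup_{t\to\infty}\|e_x\|^2\le3.33\,\alpha_2^2+2.03\,\alpha_2\eta_2+0.2\,\eta_2^2.$$

For the remaining examples, take $\alpha=\mu=\gamma=1$, $\sigma=2$, $k_0=a$, and $\beta=K_1=\mathrm I_N$. Then $\alpha_0=\alpha_1=2$ and $\gamma_0=\gamma_1=\frac12$. Since $\mathcal B^{\mathrm T}\mathbf 1_N=0$, the substitution $\Delta=d\mathbf 1_N$, $\hat\Delta=\hat d\mathbf 1_N$, $e_x=s\mathbf 1_N$, $e_z=0$ reduces (6)–(8) to

$$\dot s=-3s-a(d-\hat d)+\dot d,\qquad\dot{\hat d}=\Gamma\,\mathrm{Proj}(\hat d,-as).\tag{14}$$

**Example 2** (uncertainty outside the projection set). Let $a=1$, $\Omega=[-1,1]^N$, and $d\equiv2$. Then $(s,\hat d)=(-\frac13,1)$ is an equilibrium of (14), at which $\|e_x\|^2=N/9$. Here $\alpha_2=\eta_1=0$ and $\eta_2=3\sqrt N$, so (9) would require $\|e_x\|^2\le18N/\Gamma$. This fails for $\Gamma>162$.

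**Example 3** (componentwise projection bound). Let $a=30$, $\Gamma=1$, $N=225$, $\Omega=[-15,15]^N$, $\nu=\frac12$, and $d=\cos30t$. Then

$$\hat d=10(\sin30t-\cos30t),\qquad s=-10(\sin30t+\cos30t)$$

solve (14), with the projection inactive because $10\sqrt2<14.5$. The norm $\|\tilde\Delta\|$ periodically reaches $15\sqrt{221}>222$. Here $\overline\Delta=15$ and $\alpha_2=450$. The componentwise value $\hat\Delta_{\max}=15$ would give $\eta_2=30$ and $\eta_1<275$, making the right side of (10) smaller than $197$. Thus $\hat\Delta_{\max}$ cannot be read as a componentwise bound.

## VI. Conclusion

Under the projection conditions used in its original proof, the main theorem of [4] follows from two sign properties of the projection operator and the integration of one linear inequality. This argument recovers the stated constants and also supplies a decay rate, an entry time, and sharper ultimate bounds for the estimation errors.
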